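# An unconditional Z-update and sharp ADMM convergence rates for the factorization bound in maximum-entropy sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ponte, Fampa, Lee and Xu gave an ADMM algorithm for the factorization bound of the maximum-entropy sampling problem. Their main theorem solves its matrix subproblem in closed form under two hypotheses. We remove both hypotheses and extend the formula to Li's augmented bound. We then determine the worst-case rate of the algorithm for the factorization bound. With sample size $s\ge2$, the error after $t$ iterations is $O(t^{-\alpha})$ in the iterates and $O(t^{-1-\alpha})$ in the bound certified by averaged multipliers. Here $\alpha=1/(2^s-2)$ in general, and $\alpha=1/2$ for nonsingular covariance matrices. Both exponents are best possible for every $s$. For almost every diagonal scaling of any covariance matrix, convergence is linear.

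## 1 Introduction

The maximum-entropy sampling problem (MESP) asks for an order-$s$ principal submatrix of greatest determinant in a covariance matrix $C$ of order $n$. It is an NP-hard problem of experimental design. Exact methods use branch-and-bound, so they need many upper bounds from convex relaxations. One of the most useful is the factorization bound.

Ponte, Fampa, Lee and Xu [16] compute this bound by the Alternating Direction Method of Multipliers (ADMM). Each iteration updates a matrix $Z$ by evaluating the proximal mapping of a spectral function. Their Theorem 12 gives this update in closed form, provided that a certain index exists and that the resulting eigenvalues are nonnegative. Either hypothesis can fail, and they report that the second one does fail in their experiments. They also note that standard results do not give fast convergence for their algorithms. Here we solve the subproblem for every input, and we find how fast the resulting algorithm converges.

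**Brief literature review.** The factorization bound is due to Nikolov [14]. Its supergradients, its dual and algorithms for it are developed in [12, 5]. Li [11] strengthened it to the augmented factorization bound, which was extended in [13]. A derivation by majorization is in [17]. To our knowledge, [16, Theorem 12] is the strongest earlier result on its proximal mapping. Our formula splits the eigenvalues into three ranges. This pattern is familiar from proximal mappings of other convex envelopes under sparsity or rank constraints [2, 1, 8].

For general convex problems, ADMM has ergodic rate $O(1/t)$ [9]. Hölder error bounds give polynomial rates for averaged iterations [3], and strict complementarity gives local linear rates for conic programs [6]. Sturm [18] showed that $q$ steps of facial reduction give an error bound with exponent $2^{-q}$ for a linear matrix inequality, and he gave tight examples. For alternating projections, this yields the rate $O(t^{-1/(2^{q+1}-2)})$ [7], which need not be attained on a given instance [15]. We borrow Sturm's argument and the pattern of his examples.

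**Organization and contributions.** In §2, we give the $Z$-update with no hypotheses, for both the plain and the augmented bound (Theorem 3). In §3, we study the plain bound. The main tool is a new monotonicity inequality for its objective (Lemma 7). We obtain the following rates (Theorems 13 and 17, Proposition 14).

| Instances | Iterates | Certified bound | Exponents attained |
|---|---|---|---|
| all $C$ | $O(t^{-1/(2^s-2)})$ | $O(t^{-1-1/(2^s-2)})$ | for each $s\ge2$, with $n<4s^2$ |
| nonsingular $C$ | $O(t^{-1/2})$ | $O(t^{-3/2})$ | for all $2\le s<n$ |
| almost every diagonal scaling of any $C$ | linear | linear | |

The rates hold for every penalty parameter and every starting point. They also hold when the $x$-subproblem is replaced by one projected-gradient step with a safe step size. In §4, we list some open questions. Two proofs are deferred to Appendices A and B.

**Notation.** We write $\mathbf e$ for an all-one vector and $\mathbf e_j$ for a standard unit vector, and we set $E_{ij}:=\mathbf e_i\mathbf e_j^\top$ and $a_+:=\max\{a,0\}$. The symmetric matrices of order $k$ form $\mathbb S^k$, with inner product $A\bullet B:=\operatorname{Tr}(AB)$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_k$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

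We use three standard facts. The *trace inequality* is $A\bullet B\ge\sum_\ell\lambda_\ell(A)\lambda_{k+1-\ell}(B)$. *Hoffman's bound* [10] says that the distance to a nonempty polyhedron is at most a constant times the greatest violation of its defining constraints. Finally,
$$\|EW\|^2\le\lambda_1(E)\lambda_1(W)\,E\bullet W\qquad\text{for }E,W\succeq0.\tag{1}$$

## 2 An ADMM for the factorization bound

Let $C\succeq0$ have order $n$, with $0<s<n$ and $\operatorname{rank}C\ge s$. Choose $0\le\kappa\le\lambda_n(C)$, and write $C-\kappa I=FF^\top$ with $F\in\mathbb R^{n\times k}$ and $k\ge s$. Let $f_j^\top$ be row $j$ of $F$, and define
$$\mathcal Ax:=\sum_jx_jf_jf_j^\top,\qquad(\mathcal A^*\Psi)_j:=f_j^\top\Psi f_j,\qquad P:=\{x\in[0,1]^n:\mathbf e^\top x=s\}.$$

Let $Z\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_k$, and put $\lambda_0:=+\infty$. By [14, Lemma 13], exactly one integer $0\le\hat\imath<s$ satisfies
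$$\lambda_{\hat\imath}>\frac1{s-\hat\imath}\sum_{\ell>\hat\imath}\lambda_\ell\ge\lambda_{\hat\imath+1}.$$
We denote the middle term by $d(Z)$. Equivalently, $d(Z)$ is the unique number $d$ with
$$d\ge\lambda_s\qquad\text{and}\qquad\sum_{\ell=1}^k\min\{\lambda_\ell,d\}=sd,\tag{2}$$
and $\hat\imath$ counts the eigenvalues that exceed it. The conditions (2) are closed and imply $d\le\operatorname{Tr}(Z)/s$, so $d(\cdot)$ is continuous. Also, $d(Z)>0$ if and only if $\operatorname{rank}Z\ge s$. The numbers $\mu_\ell(Z):=\max\{\lambda_\ell,d(Z)\}$ satisfy
$$\mu_s=\dots=\mu_k=d(Z),\qquad\mu_1+\dots+\mu_s=\operatorname{Tr}Z.\tag{3}$$

For $Z=Q\operatorname{Diag}(\lambda)Q^\top$ with $Q$ orthogonal, define
$$M(Z):=\kappa I+Q\operatorname{Diag}(\mu)Q^\top,\qquad\Gamma(Z):=\sum_{\ell=1}^s\log(\kappa+\mu_\ell).$$
We set $\Gamma:=-\infty$ outside $\operatorname{dom}\Gamma:=\{Z\succeq0:\kappa+d(Z)>0\}$. The relaxation is
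$$z^*:=\max\{\Gamma(\mathcal Ax):x\in P\}.\tag{DDFact}$$
For $\kappa=0$, our $\Gamma$ is the function $\Gamma_s$ of [16], and $z^*$ is the factorization bound. For $\kappa>0$, $z^*$ is the augmented bound of [11].

Fix $\rho>0$ and a matrix $G\succeq0$ of order $n$. From any $(x^0,Z^0,\Psi^0,\delta^0)$, ADMM computes
$$x^{t+1}\in\operatorname*{argmin}_{x\in[0,1]^n}\ \|\mathcal Ax-Z^t-\Psi^t\|^2+(\mathbf e^\top x-s-\delta^t)^2+(x-x^t)^\top G(x-x^t),\tag{4}$$
$$Z^{t+1}:=\operatorname*{argmin}_{Z\in\mathbb S^k}\ -\Gamma(Z)+\tfrac\rho2\|Z-Y\|^2,\qquad\text{where }Y:=\mathcal Ax^{t+1}-\Psi^t,\tag{5}$$
$$\Psi^{t+1}:=\Psi^t-\mathcal Ax^{t+1}+Z^{t+1},\qquad\delta^{t+1}:=\delta^t-\mathbf e^\top x^{t+1}+s.\tag{6}$$
The algorithm of [16] is the case $\kappa=0$, $G=0$.

### 2.1 Update $x$

For $G=0$, (4) is a least-squares problem over a box. Another standard choice is $G:=LI-\mathcal A^*\mathcal A-\mathbf e\mathbf e^\top$, with $L\ge\lambda_1(\mathcal A^*\mathcal A+\mathbf e\mathbf e^\top)$. Then $x^{t+1}$ is the projection onto $[0,1]^n$ of
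$$x^t-\tfrac1L\left(\mathcal A^*(\mathcal Ax^t-Z^t-\Psi^t)+(\mathbf e^\top x^t-s-\delta^t)\mathbf e\right).$$
A single step of this kind is used as a heuristic in [16]. Our results cover every $G\succeq0$.

### 2.2 Update $Z$

For $Z\in\operatorname{dom}\Gamma$, let
$$\Sigma(Z):=\{M(Z)^{-1}+N:\ N\succeq0,\ N\bullet Z=0\}.$$
These matrices are known to be supergradients of $\Gamma$ (see [14, 12, 11]). We include a short proof.

**Lemma 1.** *Let $Z'\succeq0$.*

*(a) If $\Psi\in\mathbb S^k$ has eigenvalues $\beta_1\le\dots\le\beta_k$, then $\Psi\bullet Z'\ge\sum_{\ell\le s}\beta_\ell\,\mu_\ell(Z')$.*

*(b) If $\Psi\in\Sigma(Z)$, then $\Gamma(Z')\le\Gamma(Z)+\Psi\bullet(Z'-Z)$.*

*Proof.* (a) The trace inequality and (3) give
$$\Psi\bullet Z'\ge\sum_{\ell\le k}\beta_\ell\lambda_\ell(Z')\ge\beta_s\operatorname{Tr}Z'-\sum_{\ell\le s}(\beta_s-\beta_\ell)\lambda_\ell(Z')\ge\sum_{\ell\le s}\beta_\ell\mu_\ell(Z').$$

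(b) As $N\bullet(Z'-Z)\ge0$, we may assume that $\Psi=M(Z)^{-1}$. Then $\beta_\ell=1/(\kappa+\mu_\ell(Z))$, and the three inequalities above are equations for $Z'=Z$. Hence $\Psi\bullet(Z'-Z)\ge\sum_{\ell\le s}\beta_\ell(\mu_\ell(Z')-\mu_\ell(Z))$. By concavity of the logarithm, this is at least $\Gamma(Z')-\Gamma(Z)$. ∎

Now let $\rho Y=Q\operatorname{Diag}(\theta)Q^\top$, with $Q$ orthogonal and $\theta_1\ge\dots\ge\theta_k$. For $d>-\kappa$, put $\tau(d):=1/(\kappa+d)$. The increasing function $d\mapsto\rho d-\tau(d)$ has the inverse
$$\pi(a):=\frac{a-\rho\kappa+\sqrt{(a+\rho\kappa)^2+4\rho}}{2\rho},\qquad a\in\mathbb R.$$
For $0\le j<s\le r\le k$, define
$$d_{jr}:=\frac{\sigma_{jr}+\sqrt{\sigma_{jr}^2+4\rho(s-j)(r-j)}}{2\rho(s-j)}-\kappa,\qquad\sigma_{jr}:=\rho\kappa(s-j)+\sum_{\ell=j+1}^r\theta_\ell.\tag{7}$$

**Lemma 2.** *The function*
$$\varphi(d):=\theta_s+\tau(d)-\rho d-\sum_{\ell<s}(\rho d-\tau(d)-\theta_\ell)_++\sum_{\ell>s}(\theta_\ell+\tau(d))_+$$
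*is strictly decreasing on $(-\kappa,\infty)$, and its zero is $d^\circ:=\min_j\max_rd_{jr}$. If $d^\circ>0$, then $0<\theta_s+\tau(d^\circ)\le\rho d^\circ$. If $d^\circ\le0$, then $\kappa>0$ and $\theta_s+\tau(0)\le0$.*

*Proof.* Let $\varphi_{jr}(d):=\sum_{\ell=j+1}^r(\theta_\ell+\tau(d))-(s-j)\rho d$. This function is strictly decreasing. The equation $\varphi_{jr}(d)=0$ is quadratic in $\kappa+d$, and its solution in $(-\kappa,\infty)$ is $d_{jr}$. Because $\theta$ is sorted, $\varphi=\min_j\max_r\varphi_{jr}$. This proves the first claim.

If $\theta_s+\tau(d)>\rho d$, then the first sum in $\varphi(d)$ vanishes, so $\varphi(d)>0$. If $d>0$ and $\theta_s+\tau(d)\le0$, then the second sum vanishes, so $\varphi(d)<0$. When $d^\circ>0$, apply both observations at $d^\circ$. When $-\kappa<d^\circ\le0$, we have $\varphi(0)\le0$, and we apply the first observation at $0$. ∎

**Theorem 3.** *Let $Y\in\mathbb S^k$, $0<s\le k$, $\rho>0$ and $\kappa\ge0$ be arbitrary. Put*
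$$\hat d:=\Big(\min_{0\le j<s}\ \max_{s\le r\le k}d_{jr}\Big)_+,\qquad\hat\tau:=\tau(\hat d),\qquad\hat\lambda_\ell:=\begin{cases}\pi(\theta_\ell),&\text{if }\theta_\ell+\hat\tau>\rho\hat d;\\(\theta_\ell+\hat\tau)_+/\rho,&\text{otherwise.}\end{cases}$$
*Then $\hat Z:=Q\operatorname{Diag}(\hat\lambda)Q^\top$ is the unique optimal solution of (5). Moreover, $d(\hat Z)=\hat d$ and*
$$\rho(\hat Z-Y)=M(\hat Z)^{-1}+Q\operatorname{Diag}\big((-\theta-\hat\tau\mathbf e)_+\big)Q^\top\in\Sigma(\hat Z).\tag{8}$$

*Proof.* In the first case $\hat\lambda_\ell>\hat d$, and in the second case $0\le\hat\lambda_\ell\le\hat d$. So $\hat\lambda$ is nonnegative and nonincreasing. By Lemma 2, the index $s$ falls in the second case, so $\hat d\ge\hat\lambda_s$.

If $\hat d=0$, then the equation in (2) is trivial. If $\hat d>0$, then Lemma 2 gives
$$\rho\min\{\hat\lambda_\ell,\hat d\}=\begin{cases}\rho\hat d-(\rho\hat d-\hat\tau-\theta_\ell)_+,&\ell<s;\\\theta_s+\hat\tau,&\ell=s;\\(\theta_\ell+\hat\tau)_+,&\ell>s.\end{cases}$$
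These numbers add up to $\rho s\hat d+\varphi(\hat d)=\rho s\hat d$. In either event (2) holds, so $d(\hat Z)=\hat d$ and $\hat Z\in\operatorname{dom}\Gamma$.

In the first case, $\rho\hat\lambda_\ell-\theta_\ell=\tau(\hat\lambda_\ell)$. In the second case, $\rho\hat\lambda_\ell-\theta_\ell=\hat\tau+(-\theta_\ell-\hat\tau)_+$, and the last term is positive only if $\hat\lambda_\ell=0$. This proves (8).

By (8) and Lemma 1(b), the objective of (5) at any $Z$ exceeds its value at $\hat Z$ by at least $\frac\rho2\|Z-\hat Z\|^2$. ∎

**Corollary 4.** *For all $t\ge1$, we have $\rho\Psi^t\in\Sigma(Z^t)$. In particular, $\Psi^t\succ0$.*

*Proof.* By (6), $\Psi^{t+1}=Z^{t+1}-Y$. Apply (8). ∎

*Remark 5.* Given the eigendecomposition, $\hat\lambda$ costs $O(k)$ operations, counting square roots. The breakpoints of $\varphi$ form two sorted lists: $\pi(\theta_\ell)$ for $\ell<s$, and $-\kappa-1/\theta_\ell$ for $\ell>s$ with $\theta_\ell<0$. With prefix sums of $\theta$, one value of $\varphi$ costs $O(\log k)$. Bisection on each list finds the piece $\varphi_{jr}$ on which $\varphi$ vanishes.

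*Remark 6.* Let $\kappa=0$. In our notation, [16, Theorem 12] assumes that some $j<s$ satisfies $\pi(\theta_j)>d_{jk}\ge\pi(\theta_{j+1})$, where $\pi(\theta_0):=+\infty$, and that $\theta_k+1/d_{jk}\ge0$. These hypotheses give $\varphi(d_{jk})=\varphi_{jk}(d_{jk})=0$, so Theorem 3 returns the formula of [16]. Conversely, if $\theta_k+\hat\tau\ge0$, then they hold with $j$ equal to the number of indices in the first case. So the earlier theorem covers exactly the inputs for which the second term in (8) is zero.

For example, let $s=\rho=1$. For $\theta=(0,-2)$, no such $j$ exists. For $\theta=(0,0,-1)$, the earlier formula gives $(c,c,c-1)$ with $c=(1+\sqrt{13})/6<1$, whereas $\hat\lambda=(1/\sqrt2,1/\sqrt2,0)$. Thus setting the negative eigenvalues to zero, a repair considered in [16], does not solve (5).

## 3 Rates of convergence

From now on, $\kappa=0$ and $s\ge2$. Constants in $O(\cdot)$ may depend on $F$, $s$, $\rho$ and $G$.

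For $\Psi\succ0$, define
$$\gamma(\Psi):=-s-\sum_{\ell=k-s+1}^k\log\lambda_\ell(\Psi),\qquad\zeta(\Psi):=\gamma(\Psi)+\max_{x\in P}\Psi\bullet\mathcal Ax.$$
The maximum is the sum of the $s$ greatest entries of $\mathcal A^*\Psi$. Lemma 1(a) and the inequality $a\ge1+\log a$ give
$$\Gamma(Z)\le\gamma(\Psi)+\Psi\bullet Z.\tag{9}$$
So $\zeta(\Psi)\ge z^*$, and every $\Psi\succ0$ certifies an upper bound for MESP. This is the dual bound used in [16, Appendix B].

If $\Psi\in\Sigma(Z)$, then $\Psi\bullet Z=s$, and the $s$ least eigenvalues of $\Psi$ are $1/\mu_1(Z),\dots,1/\mu_s(Z)$. So (9) is then an equation. Each $\Psi\succ0$ lies in $\Sigma(Z)$ for the rank-$s$ matrix $Z$ that inverts $\Psi$ on eigenvectors for its $s$ least eigenvalues. Hence $\gamma$ is a maximum of affine functions, and $\gamma$ and $\zeta$ are convex.

### 3.1 Optimal solutions and error bounds

By (3), the matrix $R(Z):=M(Z)-Z$ satisfies
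$$R(Z)\succeq0,\qquad(M(Z)-d(Z)I)R(Z)=0,\qquad\operatorname{Tr}R(Z)=(k-s)d(Z).\tag{10}$$
For $k>s$, the function $\Gamma$ is not strictly concave. The next lemma shows that its curvature nevertheless controls $M(Z)$.

**Lemma 7.** *Let $Z,Z'\in\operatorname{dom}\Gamma$, $M:=M(Z)$ and $M':=M(Z')$. Then*
$$(M^{-1}-M'^{-1})\bullet(Z'-Z)\ge\frac{\|M-M'\|^2}{(k-s+1)\lambda_1(M)\lambda_1(M')}.$$
*In particular, $M(\cdot)$ is locally Lipschitz on $\operatorname{dom}\Gamma$.*

*Proof.* We write $d,\mu,R$ and $d',\mu',R'$ for the quantities attached to $Z$ and $Z'$. Put
$$a:=(M^{-1}-M'^{-1})\bullet(M'-M),\qquad b:=d/d'+d'/d-2.$$
The trace inequality and (3) give
$$a\ge\sum_{\ell=1}^k\left(\frac{\mu_\ell'}{\mu_\ell}+\frac{\mu_\ell}{\mu'_\ell}-2\right)\ge(k-s+1)b.$$
By (10) and $M'^{-1}\preceq I/d'$, we have $(M^{-1}-M'^{-1})\bullet R\ge(k-s)(1-d/d')$. Adding the symmetric inequality for $R'$, we get
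$$(M^{-1}-M'^{-1})\bullet(Z'-Z)=a+(M^{-1}-M'^{-1})\bullet(R-R')\ge a-(k-s)b\ge\frac a{k-s+1}.$$
The stated inequality follows, because $a=\|M^{-1/2}(M'-M)M'^{-1/2}\|^2$. Its left side is at most $\|M-M'\|\,\|Z-Z'\|/(dd')$, which gives the Lipschitz property. ∎

Let $X^*$ be the set of optimal solutions of (DDFact), and let $\bar P:=\{x\ge0:\mathbf e^\top x=s\}$.

**Lemma 8.** *There is a matrix $M_*\succ0$ with $X^*=\{x\in\bar P:M(\mathcal Ax)=M_*\}$. The vector $g:=\mathcal A^*(M_*^{-1})$ satisfies $g\le\mathbf e$. Every $x\in X^*$ is supported on $J:=\{j:g_j=1\}$, and so $|J|\ge s$.*

*Proof.* Because $\exp\Gamma$ is continuous on the semidefinite cone, $\Gamma(\mathcal Ax)$ has a maximizer $x^*$ over $\bar P$. The maximum is finite, because $\operatorname{rank}F\ge s$. Put $M_*:=M(\mathcal Ax^*)$. For $x\in\bar P$ and $0<\eta<1$, let $x_\eta:=x^*+\eta(x-x^*)$. Lemma 1(b) gives
$$0\le\Gamma(\mathcal Ax^*)-\Gamma(\mathcal Ax_\eta)\le\eta\,M(\mathcal Ax_\eta)^{-1}\bullet\mathcal A(x^*-x).$$
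Dividing by $\eta$ and letting $\eta\to0$, we get $g^\top x\le g^\top x^*=s$. So $g\le\mathbf e$, with equality on the support of $x^*$.

From $x_j^*f_jf_j^\top\preceq M_*$ we get $x_j^*g_j\le1$, so $x^*\in P$. Thus $X^*$ is the set of maximizers over $\bar P$.

For two maximizers, adding their first-order inequalities shows that the left side in Lemma 7 is nonpositive. So they have the same matrix $M$. Conversely, $M(Z)$ determines $\Gamma(Z)$. ∎

Let $d_*$ be the least eigenvalue of $M_*$, and let $V$ be its eigenspace. Then $k-s+1\le\dim V\le k$. Put $S(x):=M_*-\mathcal Ax$. For a subspace $U\subseteq V$, define the polytope
$$P_U:=\{x\in\bar P:\ \operatorname{range}S(x)\subseteq U,\ \operatorname{Tr}S(x)=(k-s)d_*\}.$$
We claim that
$$X^*=\{x\in P_V:S(x)\succeq0\}.\tag{11}$$
The inclusion $\subseteq$ follows from (10). If $x$ lies in the right side, then $\mathcal Ax$ equals $M_*$ on $V^\perp$ and $d_*I-S(x)$ on $V$. So $d_*$ satisfies (2), and $M(\mathcal Ax)=M_*$.

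We call the instance *regular* if the following two conditions hold.

- (R1) Either $\dim V=k-s+1$, or $S(\bar x)$ is positive definite on $V$ for some $\bar x\in X^*$.
- (R2) For every $x\in X^*$, the range of $\mathcal Ax$ contains all $f_j$ with $j\in J$.

We call an exponent $p$ *admissible* if $p=2^s$, or if $p=4$ and $C$ is nonsingular, or if $p=2$ and the instance is regular.

**Lemma 9.** *Let $p$ be admissible and $\varepsilon\ge0$. If $x\in P_V$ and $S(x)\succeq-\varepsilon I$, then $\operatorname{dist}(x,X^*)=O(\varepsilon^{2/p})$.*

*Proof.* We may assume that $\varepsilon\le1$. Following [18], we shrink a subspace $U$ for which $X^*\subseteq P_U$, starting from $U=V$. Suppose that $x\in P_U$ and $S(x)\succeq-\varepsilon I$.

*Case 1: $\dim U\le k-s+1$.* On $U$ we have $S(x)\preceq d_*I$, because $\mathcal Ax\succeq0$. So each eigenvalue of $S(x)$ on $U$ is at least $(k-s)d_*-(\dim U-1)d_*\ge0$. By (11), $x\in X^*$.

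*Case 2: for some $\bar x\in P_U$ and $c>0$, we have $S(\bar x)\succeq cI$ on $U$.* Then $(cx+\varepsilon\bar x)/(c+\varepsilon)$ lies in $X^*$ and is within $O(\varepsilon)$ of $x$.

*Case 3: neither holds.* We separate $S(P_U)$ from the matrices that are positive definite on $U$. This gives $0\ne E\succeq0$, with range in $U$, such that $E\bullet S(y)\le0$ for all $y\in P_U$. Put $U':=U\cap\ker E$. Then $\dim U'<\dim U$ and
$$X^*\subseteq P_{U'}=\{y\in P_U:ES(y)=0\}.$$
Applying (1) to $E$ and $S(x)+\varepsilon I$ gives $ES(x)=O(\sqrt\varepsilon)$. By Hoffman's bound, some $x'\in P_{U'}$ is within $O(\sqrt\varepsilon)$ of $x$. Then $S(x')\succeq-O(\sqrt\varepsilon)I$, and we continue with $U'$ and $x'$.

The subspaces do not depend on $x$, and Case 3 occurs at most $s-1$ times. This proves the claim for $p=2^s$. Under (R1), Case 3 does not occur, which settles $p=2$.

Finally, let $C$ be nonsingular, so that the $f_j$ are linearly independent. Fix $x^*\in X^*$. For $y\in\bar P$, the range of $S(y)$ lies in $U$ if and only if $y_j=x_j^*$ whenever $f_j\notin U$. We have $\|f_j\|^2=d_*g_j$ for $f_j\in U$. So for such $y$, the trace condition reads $g^\top y=s$, which means that $y$ is supported on $J$. Hence
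$$P_U=\{y\in\bar P:y_j=x_j^*\text{ for }j\notin J_U\},\qquad J_U:=\{j\in J:f_j\in U\}.$$
In Case 3, put $c:=\mathcal A^*E\ge0$. Then $E\bullet S(y)=c^\top(x^*-y)$ and $J_{U'}=\{j\in J_U:c_j=0\}$.

If $J_{U'}$ is empty, then $P_{U'}=\{x^*\}$, and we stop after this step. Otherwise, pick $j_0\in J_{U'}$. Moving all the weight that $x^*$ has on $J_U$ to $j_0$ gives a point $y\in P_U$. For this point, $E\bullet S(y)\le0$ shows that $x^*$ vanishes on $J_U\setminus J_{U'}$. Therefore
$$\sum_{j\in J_U}c_jx_j=-E\bullet S(x)\le\varepsilon\operatorname{Tr}E.$$
Moving the weight that $x$ has on $J_U\setminus J_{U'}$ to $j_0$ now gives $x'\in P_{U'}$ within $O(\varepsilon)$ of $x$. So at most one step loses a square root, which settles $p=4$. ∎

We turn to the multipliers. Define
$$H(\Psi,\delta):=\max_{y\in[0,1]^n}(\mathcal A^*\Psi+\delta\mathbf e)^\top y-s\delta-s/\rho,$$
$$\Lambda:=\{(\Psi,\delta):\rho\Psi\succeq M_*^{-1},\ H(\Psi,\delta)\le0\}.$$
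By linear-programming duality, $\min_\delta H(\Psi,\delta)=\max_{x\in P}\Psi\bullet\mathcal Ax-s/\rho$. The set $\Lambda$ is closed, and it contains $(M_*^{-1}/\rho,-1/\rho)$.

If $x\in X^*$ and $(\Psi,\delta)\in\Lambda$, then
$$0\ge H(\Psi,\delta)\ge\Psi\bullet\mathcal Ax-s/\rho=(\Psi-M_*^{-1}/\rho)\bullet\mathcal Ax\ge0.$$
Equality holds throughout, so
$$\rho\Psi\in\Sigma(\mathcal Ax),\qquad x\text{ maximizes }(\mathcal A^*\Psi+\delta\mathbf e)^\top y\text{ over }y\in[0,1]^n,\qquad\zeta(\rho\Psi)=z^*.\tag{12}$$
Put $B:=\sum_{j\in J}f_jf_j^\top$.

**Lemma 10.** *Let $(\Psi,\delta)$ lie in a fixed bounded set, and let $\varepsilon\ge0$. Suppose that $\rho\Psi=M_*^{-1}+N$ with $N\succeq0$, and that $H(\Psi,\delta)\le\varepsilon$. Then*
$$N\bullet B=O(\varepsilon),\qquad\operatorname{dist}((\Psi,\delta),\Lambda)=O\big(\varepsilon+\sqrt{N\bullet B}\big).$$

*Proof.* The vertices $v$ of $P$ are the 0/1 vectors with $s$ ones. Each satisfies $N\bullet\mathcal Av\le b_v+\rho\varepsilon$, where $b_v:=s-g^\top v\ge0$. We have $b_v=0$ exactly when $v$ is supported on $J$. As $|J|\ge s$, the supports of these vertices cover $J$. Hence $N\bullet B=O(\varepsilon)$.

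Let $\eta:=\varepsilon+\sqrt{N\bullet B}$, and let $\Pi$ be the orthogonal projector onto $\ker B$. Applying (1) to $I-\Pi$ and $N$ gives $N-\Pi N\Pi=O(\eta)$. Put $N':=\Pi N\Pi/(1+c\eta)$. If $b_v=0$, then $N'\bullet\mathcal Av=0$. If the constant $c$ is large enough, then $N'\bullet\mathcal Av\le b_v$ also holds for all the other vertices.

So $\Psi':=(M_*^{-1}+N')/\rho$ satisfies $\Psi'-\Psi=O(\eta)$, $H(\Psi',\delta)\le O(\eta)$ and $\min H(\Psi',\cdot)\le0$. The function $H(\Psi',\cdot)$ is convex and piecewise linear with integer slopes. It is therefore nonpositive at some $\delta'=\delta+O(\eta)$. ∎

### 3.2 Upper bounds

For $w=(x,Z,\Psi,\delta)$, we use the seminorm given by
$$\|w\|_G^2:=x^\top Gx+\|Z\|^2+\|\Psi\|^2+\delta^2,$$
with associated bilinear form $\langle\cdot,\cdot\rangle_G$. Let $w^t$ be the $t$-th iterate, and define
$$\Omega:=\{(x,\mathcal Ax,\Psi,\delta):x\in X^*,\ (\Psi,\delta)\in\Lambda\},\qquad D_t:=\min_{w\in\Omega}\|w^t-w\|_G.$$
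The next lemma is the usual one-step estimate for ADMM (compare [4, 9]). Its hypothesis holds for all $t\ge1$, by Corollary 4.

**Lemma 11.** *Suppose that $\rho\Psi^t\in\Sigma(Z^t)$. Let $w=(x,Z,\Psi,\delta)$, with $x\in P$, $Z=\mathcal Ax$ and $(\Psi,\delta)\in\Lambda$. Put $\Phi_t(w):=\|w^t-w\|_G^2-\|w^{t+1}-w\|_G^2$.*

*(a) If $x\in X^*$, then $\Phi_t(w)\ge\|w^{t+1}-w^t\|_G^2+2(\Psi^{t+1}-\Psi)\bullet(Z-Z^{t+1})$, and both terms on the right are nonnegative.*

*(b) For every $x\in P$, we have $\frac\rho2\Phi_t(w)\ge\gamma(\rho\Psi^{t+1})+\rho\Psi^{t+1}\bullet Z-z^*\ge\Gamma(Z)-z^*$.*

*Proof.* We mark iterate $t+1$ by a superscript $+$, and we write $\Delta$ for the change from $t$ to $t+1$. By (4) and (6), $x^+$ maximizes $y^\top\nu^+$ over $y\in[0,1]^n$, where
$$\nu^+:=\mathcal A^*(\Psi^+-\Delta Z)+\delta^+\mathbf e-G\Delta x.\tag{13}$$
We have $\mathcal A(x-x^+)=Z-Z^++\Delta\Psi$ and $\mathbf e^\top(x-x^+)=\Delta\delta$. With $c:=\mathcal A^*\Psi+\delta\mathbf e$, the inequality $(x-x^+)^\top\nu^+\le0$ therefore rearranges to
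$$(\Psi^+-\Psi)\bullet(Z-Z^+)+c^\top(x-x^+)+\langle\Delta w,w^+-w\rangle_G\le\Delta Z\bullet\Delta\Psi.$$
The right side is nonpositive by Lemma 1(b). Also, $2\langle\Delta w,w^+-w\rangle_G=\|\Delta w\|_G^2-\Phi_t(w)$. So
$$\tfrac12\Phi_t(w)\ge\tfrac12\|\Delta w\|_G^2+(\Psi^+-\Psi)\bullet(Z-Z^+)+c^\top(x-x^+).\tag{14}$$
Part (a) follows from (12) and Lemma 1(b).

For (b), take $x^*\in X^*$. By (12), $c^\top(x-x^+)\ge c^\top(x-x^*)=\Psi\bullet(Z-\mathcal Ax^*)$. So the right side of (14) is at least $\Psi^+\bullet(Z-Z^+)+\Psi\bullet(Z^+-\mathcal Ax^*)$. Moreover,
$$\rho\Psi\bullet(Z^+-\mathcal Ax^*)\ge\Gamma(Z^+)-z^*=\gamma(\rho\Psi^+)+\rho\Psi^+\bullet Z^+-z^*.$$
This gives the first inequality in (b). The second is (9). ∎

By part (a), the distance from $w^t$ to each point of $\Omega$ is nonincreasing for $t\ge1$. So the iterates are bounded, and we can define $\varepsilon_t:=(D_t^2-D_{t+1}^2)^{1/2}$.

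**Lemma 12.** *Let $t\ge1$, and write $\rho\Psi^{t+1}=M(Z^{t+1})^{-1}+N^{t+1}$. Then each of*
$$\mathcal Ax^{t+1}-Z^{t+1},\quad\mathbf e^\top x^{t+1}-s,\quad M(Z^{t+1})-M_*,\quad M(Z^{t+1})^{-1}-M_*^{-1},\quad H(\Psi^{t+1},\delta^{t+1})$$
*is $O(\varepsilon_t)$. Also, $N^{t+1}\bullet\mathcal Ax=O(\varepsilon_t^2)$ for some $x\in X^*$. The constants depend on the run only through an upper bound on $\|w^{t+1}\|_G$.*

*Proof.* Let $w=(x,Z,\Psi,\delta)\in\Omega$ be nearest to $w^t$. Then $\Phi_t(w)\le\varepsilon_t^2$. Lemma 11(a) gives $\|\Delta w\|_G\le\varepsilon_t$, and the first two estimates follow from (6).

Write $\rho\Psi=M_*^{-1}+N$. Lemma 11(a) also gives
$$\tfrac\rho2\varepsilon_t^2\ge(M(Z^+)^{-1}-M_*^{-1})\bullet(Z-Z^+)+N^+\bullet Z+N\bullet Z^+.$$
All three terms are nonnegative. So $N^+\bullet Z=O(\varepsilon_t^2)$, and Lemma 7 gives the third estimate. The fourth follows, because $M(Z^+)^{-1}\preceq\rho\Psi^+$ is bounded.

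Finally, (13) gives $\mathcal A^*\Psi^++\delta^+\mathbf e=\nu^++O(\varepsilon_t)$. So $x^+$ attains the maximum defining $H(\Psi^+,\delta^+)$ up to $O(\varepsilon_t)$. Using $\Psi^+\bullet Z^+=s/\rho$, we get
$$H(\Psi^+,\delta^+)=\Psi^+\bullet(\mathcal Ax^+-Z^+)+\delta^+(\mathbf e^\top x^+-s)+O(\varepsilon_t)=O(\varepsilon_t).\qquad∎$$

Define the averaged multiplier $\bar\Psi^t:=\frac1t\sum_{i=t+1}^{2t}\Psi^i$.

**Theorem 13.** *Let $\rho>0$, $G\succeq0$ and the starting point be arbitrary. There is a point $w^\infty\in\Omega$ with $\|w^t-w^\infty\|_G\le2D_t$ for all $t\ge1$, and $\operatorname{dist}(x^{t+1},X^*)=O(D_t)$. Moreover:*

*(a) With $\alpha:=1/(2^s-2)$,*
$$D_t=O(t^{-\alpha}),\qquad0\le\zeta(\rho\bar\Psi^t)-z^*=O(t^{-1-\alpha}).$$

*(b) If $C$ is nonsingular, then the same holds with $\alpha:=1/2$.*

*(c) If the instance is regular, then for some $q<1$ we have $D_{t+1}\le qD_t$ for all $t\ge1$, and $\zeta(\rho\Psi^t)-z^*=O(q^t)$.*

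*The constants and $q$ may depend on the starting point.*

*Proof.* Let $p$ be admissible. We first show that
$$D_{t+1}=O(\varepsilon_t^{2/p}).\tag{15}$$
By Lemma 12, $S(x^{t+1})=R(Z^{t+1})+O(\varepsilon_t)$ and $d(Z^{t+1})=d_*+O(\varepsilon_t)$. By (10), $x^{t+1}$ violates the linear constraints of $P_V$ by $O(\varepsilon_t)$, and $S(x^{t+1})\succeq-O(\varepsilon_t)I$. Hoffman's bound and Lemma 9 give $\operatorname{dist}(x^{t+1},X^*)=O(\varepsilon_t^{2/p})$.

Next, apply Lemma 10 with $N:=N^{t+1}$ and $\delta:=\delta^{t+1}$. By Lemma 12, we may take $\varepsilon=O(\varepsilon_t)$. So $(\Psi^{t+1},\delta^{t+1})$ is within $O(\varepsilon_t^{1/2})$ of $\Lambda$, which proves (15) for $p\ge4$.

Under (R2), compactness of $X^*$ gives a constant $c$ with $B\preceq c\,\mathcal Ax$ for all $x\in X^*$. Then $N^{t+1}\bullet B=O(\varepsilon_t^2)$, and the distance to $\Lambda$ is $O(\varepsilon_t)$. This proves (15) for $p=2$.

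Thus $D_t^2\ge D_{t+1}^2+cD_{t+1}^p$ for some $c>0$. For $p=2$, this is the contraction in (c). For $p\ge4$, the numbers $a_t:=D_t^{p-2}$ satisfy $a_t\ge a_{t+1}(1+ca_{t+1})$. So $1/a_{t+1}-1/a_t\ge c/(1+ca_1)$ as long as $a_{t+1}>0$, and hence $D_t=O(t^{-1/(p-2)})$.

By Lemma 11(a), $\|w^{t'}-w^t\|_G\le2D_t$ for $t'\ge t$. So any cluster point $w^\infty$ of the nearest points in $\Omega$ has the stated property. Hoffman's bound for the polytope $\{x\in P:\mathcal Ax=Z^\infty\}\subseteq X^*$ gives $\operatorname{dist}(x^{t+1},X^*)=O(D_t)$. The convex function $\zeta$ is Lipschitz near $\rho\Psi^\infty$, where its value is $z^*$. This completes (c).

Finally, fix $(\Psi,\delta)\in\Lambda$, and average Lemma 11(b) over the iterations $t,\dots,2t-1$. By convexity of $\gamma$,
$$\zeta(\rho\bar\Psi^t)-z^*\le\frac\rho{2t}\max_{x\in P}\left(\|w^t-w\|_G^2-\|w^{2t}-w\|_G^2\right),\qquad w=(x,\mathcal Ax,\Psi,\delta).$$
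As $P$ is bounded, the right side is $O(\|w^{2t}-w^t\|_G/t)=O(D_t/t)$. ∎

Part (c) is the typical case. The following result is proved in Appendix A.

**Proposition 14.** *Let $F$ be any matrix of rank at least $s$. For Lebesgue-almost every positive $\omega\in\mathbb R^n$, the instance with factor $\operatorname{Diag}(\omega)^{1/2}F$ is regular.*

### 3.3 Lower bounds

In this subsection, the rows of $F$ are unit vectors, so that $\operatorname{Tr}\mathcal Ax=\mathbf e^\top x$. Put
$$x^*:=(s/n)\mathbf e,\qquad\mathcal H:=\{x:\mathbf e^\top x=s\},\qquad S(x):=I-\mathcal Ax.$$
We say that $F$ has a *chain of length* $m\ge1$ if $k>2m$ and the following hold.

- (C1) $S(x^*)$ is diagonal. Its first $m$ diagonal entries are $0$, and the others lie in $(0,1)$.
- (C2) For $x\in\mathcal H$, we have $S(x)_{11}=0$, and $S(x)_{b+1,b+1}=-S(x)_{b,m+b}$ for $1\le b<m$.
- (C3) There are vectors $h_1,\dots,h_m$ orthogonal to $\mathbf e$ such that $\mathcal Ah_b=E_{b,m+b}+E_{m+b,b}-E_{b+1,b+1}+E_{kk}$ for $b<m$, and the first nonzero row of $\mathcal Ah_m$ is row $m$.

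Condition (C2) is modeled on Sturm's example [18]. The difficulty is to realize it with the rank-one matrices $f_jf_j^\top$. We do this in Appendix B.

**Lemma 15.** *For each $s\ge2$, some $F$ with $n<4s^2$ has a chain of length $s-1$. For all $2\le s<n$, some nonsingular $F$ has a chain of length $1$.*

Fix a chain of length $m$, and put $p:=2^{m+1}$. By (C1) and (2), $M(\mathcal Ax^*)=I$. Lemma 1(b) then shows that $x^*$ is optimal. So $z^*=0$ and $M_*=I$, and $S(x)$ has the same meaning as in §3.1.

Let $\mathcal L$ be the affine space of all $x\in\mathcal H$ for which the first $m-1$ rows of $S(x)$ vanish. Let $u(x)$ be the norm of row $m$ of $S(x)$.

**Lemma 16.** *(a) If $x$ lies in a fixed bounded subset of $\mathcal H$ and $S(x)\succeq-\varepsilon I$, then $\operatorname{dist}(x,\mathcal L)=O(\varepsilon^{4/p})$. Also, $u$ vanishes on $X^*$.*

*(b) Let $x\in\mathcal L$ be close enough to $x^*$, and put $u:=u(x)$. Then $M(\mathcal Ax)=I+O(u^2)$, and there is an $x'\in P$ with $x'-x=O(u^2)$ and $\Gamma(\mathcal Ax')\ge-O(u^p)$.*

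*Proof.* (a) We may assume that $\varepsilon\le1$. By (1), the squared norm of row $b$ of $S(x)+\varepsilon I$ is $O(S(x)_{bb}+\varepsilon)$. By (C2) and induction, row $b$ of $S(x)$ is $O(\varepsilon^{2^{-b}})$ for $b\le m$. The rows $b<m$ give the first claim. Row $m$, with $\varepsilon=0$, gives the second.

(b) Partition matrices after row and column $m$. By (C1), there is a $c>0$ such that the trailing block of $S(\cdot)$ is at least $cI$ near $x^*$. By (C2), the leading block of $S(x)$ is zero. Put
$$u_m:=u,\qquad u_{b-1}:=(m/c)\,u_b^2\quad(b=m,\dots,1),\qquad x':=x+\sum_{b=1}^{m-1}u_bh_b.$$
Then $x'-x=O(u^2)$ and $x'\in P$. The leading block of $S(x')$ is $\operatorname{Diag}(0,u_1,\dots,u_{m-1})$, and row $b$ of its off-diagonal block has norm $u_b$. So the quadratic form of $S(x')$ at $(a,v)\in\mathbb R^m\times\mathbb R^{k-m}$ is at least
$$\sum_{b=2}^mu_{b-1}a_b^2-2\|v\|\sum_{b=1}^mu_b|a_b|+c\|v\|^2\ \ge\ \sum_{b=2}^mu_{b-1}a_b^2-\frac mc\sum_{b=1}^mu_b^2a_b^2\ =\ -u_0a_1^2.$$
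Hence $\mathcal Ax'\preceq(1+u_0)I$ with $u_0=O(u^{p/2})$, and $\mathcal Ax\preceq(1+O(u^2))I$.

Suppose now that $0\preceq Z\preceq(1+\eta)I$ and $\operatorname{Tr}Z=s$. Then $\mu_1(Z),\dots,\mu_s(Z)$ have mean $1$ and are at most $1+\eta$, so each is $1+O(\eta)$. Thus $M(Z)=I+O(\eta)$, and $\Gamma(Z)\ge-O(\eta^2)$ for small $\eta$. Apply this to $\mathcal Ax$ and $\mathcal Ax'$. ∎

**Theorem 17.** *Suppose that $F$ has a chain of length $m$, and put $\alpha:=1/(2^{m+1}-2)$. For every $\rho>0$ and $G\succeq0$, there is a nonempty open set of starting points from which*
$$\liminf_{t\to\infty}\ t^\alpha D_t>0,\qquad\limsup_{t\to\infty}\ t^{1+\alpha}\big(\zeta(\rho\bar\Psi^t)-z^*\big)>0.$$
*By Lemma 15, none of the exponents in Theorem 13(a) and (b) can be improved.*

*Proof.* Because $\mathcal Ax^*\succ0$, (12) forces $\rho\Psi=I$ on $\Lambda$. Also,
$$H(I/\rho,\delta)=n(\delta+1/\rho)_+-s(\delta+1/\rho)\ge|\delta+1/\rho|.\tag{16}$$
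So $\Omega=\{w(x):x\in X^*\}$, where $w(x):=(x,\mathcal Ax,I/\rho,-1/\rho)$. Put $w^*:=w(x^*)$.

Let $\mathcal K:=\ker\mathcal A\cap\ker G$. Adding an element of $\mathcal K$ to $x$ changes neither $S(x)$, nor $\mathbf e^\top x$, nor any distance in $\|\cdot\|_G$. Modulo $\mathcal K$, we have $x-x^*=O(\|w(x)-w^*\|_G)$.

Fix a small $r\in(0,1)$. The constants below do not depend on $r$. Call $t$ *good* if
$$\rho\Psi^t\in\Sigma(Z^t),\qquad\|w^t-w^*\|_G<r,\qquad\|w^t-w(x)\|_G<D_t/8\ \text{ for some }x\in\mathcal L.$$
For good $t$, we have $0<D_t<r$, and all later iterates stay within $r$ of $w^*$.

*Step 1: progress is slow after a good time.* Let $t$ be good, and choose the point $x$, modulo $\mathcal K$, within $O(r)$ of $x^*$. Since $u$ vanishes on $X^*$, we have $u(x)\le9D_t/8$. For small $r$, Lemma 16(b) gives $x'\in P$ with
$$\|w^t-w(x')\|_G\le D_t/4,\qquad\Gamma(\mathcal Ax')\ge-KD_t^p,$$
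where $K$ is a constant. Put $c:=\rho/(32K)$ and $T:=\lfloor cD_t^{2-p}\rfloor$. For small $r$, we have $T\ge1$.

By Lemma 11(b), each iteration increases the squared distance to $w(x')$ by at most $2KD_t^p/\rho$. For $t\le i\le t+2T$, it follows that $\|w^i-w(x')\|_G^2\le(\frac1{16}+\frac18)D_t^2$. So $\|w^i-w^t\|_G\le3D_t/4$, and
$$D_i\ge D_t/4\qquad\text{for }t\le i\le t+2T.\tag{17}$$

*Step 2: there is another good time in $(t+T,t+2T]$.* We have $\sum_{i\ge t}\varepsilon_i^2\le D_t^2$. So some $i\in[t+T,t+2T)$ has $\varepsilon_i^2\le D_t^2/T=O(D_t^p)$.

For small $r$, we have $Z^{i+1}\succ0$, so $N^{i+1}=0$. Let $\tilde x$ be the orthogonal projection of $x^{i+1}$ onto $\mathcal H$. Lemma 12, (10) and (16) give
$$\|w^{i+1}-w(\tilde x)\|_G=O(\varepsilon_i),\qquad S(\tilde x)\succeq-O(\varepsilon_i)I.$$
By Lemma 16(a), $w^{i+1}$ is within $O(\varepsilon_i^{4/p})=O(D_t^2)$ of $w(y)$ for some $y\in\mathcal L$. For small $r$, this distance is less than $D_t/32\le D_{i+1}/8$. So $i+1$ is good.

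*Step 3: the rate of the iterates.* From one good time $t_0$, Step 2 produces good times $t_0<t_1<\cdots$ with $t_{a+1}\ge cD_{t_a}^{2-p}$. For $t_{a+1}\le t\le t_{a+2}$, two applications of (17) give
$$D_t\ge D_{t_a}/16\ge(c/t)^\alpha/16.$$

*Step 4: the starting points.* For small $\eta>0$, take
$$x^0:=x^*+\eta h_m\in\mathcal L,\qquad Z^0:=\mathcal Ax^0,\qquad\Psi^0:=M(Z^0)^{-1}/\rho,\qquad\delta^0:=-1/\rho.$$
Then $D_0\ge u(x^0)$, which is a positive multiple of $\eta$. By Lemma 16(b), $\|w^0-w(x^0)\|_G=O(\eta^2)$. So $0$ is good, and by Step 2 some $t_1\ge1$ is good.

In (4), the triple $(\mathcal Ax^{t+1},\mathbf e^\top x^{t+1},G^{1/2}x^{t+1})$ is a Euclidean projection onto a fixed polytope, and (5) is a proximal mapping. Hence $w^{t_1}$ depends continuously on $w^0$ in $\|\cdot\|_G$. By Corollary 4, $t_1$ remains good for all nearby starting points.

*Step 5: the rate of the bound.* After a good time, each $x^{i+1}$ is congruent modulo $\mathcal K$ to a point within $O(r)$ of $x^*$. That point is interior to $[0,1]^n$ and also solves (4), so $\nu^{i+1}=0$. Sum (13) over $i=t,\dots,2t-1$, and use (9) at $\mathcal Ax^*$. For all $x\in P$, we get
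$$\zeta(\rho\bar\Psi^t)-z^*\ge\rho\bar\Psi^t\bullet\mathcal A(x-x^*)=\frac\rho t\,\langle w^{2t}-w^t,\,w(x)-w^*\rangle_G.$$

Suppose that the left side is $o(t^{-1-\alpha})$. Let $W$ be the linear space $\{w(x)-w^*:x\in\mathcal H\}$. Because $x^*$ is in the relative interior of $P$, we have $\langle w^{2t}-w^t,v\rangle_G=o(t^{-\alpha})$, uniformly over $v\in W$ with $\|v\|_G\le1$. Summing over $t,2t,4t,\dots$ gives the same estimate for $\langle w^t-w^\infty,v\rangle_G$.

At a good time $t$, take $v:=w(x)-w^\infty\in W$, with $x$ as in the definition of a good time. Then $\|w^t-w^\infty-v\|_G<D_t/8$ and $\|v\|_G\ge7D_t/8$. So $\langle w^t-w^\infty,v\rangle_G\ge\frac34D_t\|v\|_G$. Hence $D_t=o(t^{-\alpha})$ along the good times, which contradicts Step 3. ∎

## 4 Next steps

Theorem 3 covers the augmented bound, but we have proved rates only for $\kappa=0$. It would be useful to know the sharp exponents for $\kappa>0$, and in the presence of side constraints. Our rates are asymptotic, with constants that depend on the instance, and we have not tested the new update numerically. An explicit estimate of $q$ in Theorem 13(c), as a function of $\rho$, could guide the choice of the penalty parameter within branch-and-bound.

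## Appendix A: Proof of Proposition 14

Consider a set $T\subseteq\{1,\dots,n\}$ for which the vectors $f_j$, $j\in T$, are nonzero and span a space $W_T$ of dimension $r\ge s$. For $y\in\mathbb R^T$, put $Z(y):=\sum_{j\in T}y_jf_jf_j^\top$. For positive $y$ and every $j$ with $f_j\ne0$, put
$$\psi_j(y):=1\big/\big(f_j^\top M(Z(y))^{-1}f_j\big).$$
These functions are locally Lipschitz, by Lemma 7.

Let $x$ be optimal for the instance scaled by $\omega$. By Lemma 8, its support $T$ is a set of the above kind, and $T\subseteq J$. With $y:=(\omega_jx_j)_{j\in T}$, we have $\omega_j=\psi_j(y)$ for all $j\in J$. There are finitely many sets $T$. So it suffices to show, for each of them, that a failure of regularity confines $\omega$ to a null set.

If (R2) fails at $x$, then there is a $j\in J\setminus T$. So $(\omega_T,\omega_j)$ lies in the image of a locally Lipschitz map from an open subset of $\mathbb R^{|T|}$ to $\mathbb R^{|T|+1}$. This image is null.

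If (R1) fails, then $Z(y)$ has $\hat\imath\le s-2$ and $\lambda_{\hat\imath+1}=d(Z(y))$. That is,
$$(s-\hat\imath-1)\lambda_{\hat\imath+1}=\lambda_{\hat\imath+2}+\dots+\lambda_r.$$
So $y$ is a zero of $\chi(y):=\prod_c\sum_{\ell\le r}c_\ell\lambda_\ell$, where $c$ runs over the nonzero vectors in $\{-s,\dots,s\}^r$. This product is a symmetric polynomial in the eigenvalues of $Z(y)$ on $W_T$. It is therefore a polynomial in $y$.

To see that $\chi\not\equiv0$, choose a basis of $W_T$ among the $f_j$, $j\in T$. Give its members the weights $\eta,\eta^2,\dots,\eta^r$, and give the other vectors weight $0$. By the Courant–Fischer theorem, $\lambda_\ell$ is within constant factors of $\eta^\ell$. So no factor of $\chi$ vanishes for small $\eta>0$.

The zero set of $\chi$ is therefore null. The vector $\omega_T$ lies in the image of the positive part of this set under the locally Lipschitz map $(\psi_j)_{j\in T}$. That image is null as well. ∎

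## Appendix B: Proof of Lemma 15

**A chain of length $s-1$.** Let $m:=s-1$ and $k:=2m+1$. Let $q$ be the power of $2$ with $s\le q<2s$. Choose $m$ nonconstant columns of the Sylvester–Hadamard matrix of order $q$, and let $\sigma\in\{\pm1\}^m$ run over the $q$ rows that they form. Under uniform averaging, $\mathbb E\sigma_a=0$, and $\mathbb E\sigma_a\sigma_b=0$ for $a\ne b$.

Let $\xi$ run over the $2m$ vectors $\pm\frac12\mathbf e_b\in\mathbb R^m$, and put $\xi_0:=0$. The first and third moments of $\xi$ vanish, and $\mathbb E\xi\xi^\top=I/(4m)$.

The rows of $F$ are indexed by the $n=2mq<4s^2$ pairs $(\sigma,\xi)$. For $b=1,\dots,m$, the row $f$ with index $(\sigma,\xi)$ has the entries
$$f(b):=\frac{\sigma_b\sqrt{1-\xi_{b-1}}}{\sqrt s},\qquad f(m+b):=\frac{\sigma_b\xi_b}{\sqrt s},\qquad f(k):=\frac{\sqrt{\frac34+\xi_1+\dots+\xi_{m-1}}}{\sqrt s}.$$
Then $\|f\|^2=(m+\frac14+\frac34)/s=1$. Because $\xi_{b-1}\xi_b=0$, we have
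$$s f(b)^2=1-\xi_{b-1},\qquad s f(b)f(m+b)=\xi_b.$$
This gives (C2). Averaging over $\sigma$ removes all off-diagonal entries of $ff^\top$ other than $(b,m+b)$ and $(m+b,b)$. Averaging also over $\xi$ gives
$$\mathcal Ax^*=\operatorname{Diag}\big(1,\dots,1,\tfrac1{4m},\dots,\tfrac1{4m},\tfrac34\big),$$
which is (C1).

Let $h_b$ have the entry $4ms\,\xi_b/n$ at $(\sigma,\xi)$. Then $\mathbf e^\top h_b=0$ and $\mathcal Ah_b=4m\,\mathbb E[\xi_b\,sff^\top]$. The moments of $\xi$ give the matrix required in (C3) for $b<m$, and they give $\mathcal Ah_m=E_{m,2m}+E_{2m,m}$.

**A nonsingular chain of length 1.** Let $C$ have unit diagonal and all other entries equal to $\frac{n-s}{s(n-1)}$. It has the eigenvalue $n/s$, with eigenvector $\mathbf e$. Its other eigenvalues all equal $\frac{n(s-1)}{s(n-1)}$.

Let $F$ be a spectral factor of $C$ with first column $\mathbf e/\sqrt s$. Then $k=n\ge3$, and
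$$\mathcal Ax^*=\operatorname{Diag}\big(1,\tfrac{s-1}{n-1},\dots,\tfrac{s-1}{n-1}\big),$$
which is (C1). We have $(\mathcal Ax)_{11}=\mathbf e^\top x/s$, which is (C2). For any nonzero $h_1$ orthogonal to $\mathbf e$, the first row of $\mathcal Ah_1$ is $h_1^\top F/\sqrt s\ne0$. This is (C3). ∎

## References

[1] F. Andersson, M. Carlsson, C. Olsson. Convex envelopes for fixed rank approximation. arXiv:1608.07731.

[2] A. Argyriou, R. Foygel, N. Srebro. Sparse prediction with the $k$-support norm. *NeurIPS*, 2012.

[3] J. M. Borwein, G. Li, M. K. Tam. Convergence rate analysis for averaged fixed point iterations in the presence of Hölder regularity. arXiv:1510.06823.

[4] S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.* 3, 2011.

[5] Z. Chen, M. Fampa, J. Lee. On computing with some convex relaxations for the maximum-entropy sampling problem. arXiv:2112.14291.

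[6] L. Ding, H. Lu, J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054.

[7] D. Drusvyatskiy, G. Li, H. Wolkowicz. A note on alternating projections for ill-posed semidefinite feasibility problems. *Math. Program.* 162, 2017.

[8] C. Grussler, P. Giselsson. Efficient proximal mapping computation for unitarily invariant low-rank inducing norms. arXiv:1810.07570.

[9] B. He, X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.* 50, 2012.

[10] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[11] Y. Li. The augmented factorization bound for maximum-entropy sampling. arXiv:2410.10078.

[12] Y. Li, W. Xie. Best principal submatrix selection for the maximum entropy sampling problem: scalable algorithms and performance guarantees. arXiv:2001.08537.

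[13] A. S. Machado, M. Fampa, J. Lee, G. Ponte. An augmented generalized factorization bound for generalized maximum-entropy sampling. arXiv:2611.31593.

[14] A. Nikolov. Randomized rounding for the largest simplex problem. *STOC*, 2015.

[15] H. Ochiai, Y. Sekiguchi, H. Waki. Analytic formulas for alternating projection sequences for the positive semidefinite cone and an application to convergence analysis. arXiv:2401.15276.

[16] G. Ponte, M. Fampa, J. Lee, L. Xu. ADMM for 0/1 D-optimality and maximum-entropy sampling relaxations. arXiv:2411.03461.

[17] L. Shen, F. Kılınç-Karzan. From majorization to scaling: advancing convex relaxations of maximum entropy sampling problem. arXiv:2604.10363.

[18] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.* 10, 2000.
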